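# The Optimal Sample Complexity of Learning Transferable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) recovers the rewards that explain an expert in a source environment, so that they can be reused in a target environment. Ramponi, Metelli and Restelli (2021) bounded the number of generative-model samples needed for this task by $\widetilde O(SAH^2H'^2/\epsilon^2)$, where $H$ and $H'$ are the source and target horizons, and asked whether the bound is tight. We show that it is not. The minimax sample complexity is
$$\Theta\big(SA\,H^2\min\{H,H'\}\log(SA/\delta)/\epsilon^2\big).$$
If the guarantee must hold for all bounded rewards at once, the logarithm becomes $S+\log(SA/\delta)$. The improvement comes from absorbing the estimation error into a reward shaping of the source, chosen so that the error does not accumulate in the target. The same idea gives an active sampling strategy with a problem-dependent bound, which can remove the factor $\min\{H,H'\}$ as well.

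## 1. Introduction

An expert's behavior determines only a set of rewards, the *feasible set* (Ng & Russell, 2000). This set depends on the dynamics of the environment, so it must be estimated when they are unknown. Ramponi et al. (2021; full version in Metelli et al., 2021) measure the quality of an estimate by the optimal Q-functions that its rewards induce in a known target environment.

Let $\gamma,\gamma'$ be the source and target discount factors, let $R$ bound the rewards, and put
$$H=\frac1{1-\gamma},\qquad H'=\frac1{1-\gamma'},\qquad h=\min\{H,H'\}.$$
For uniform sampling and for their active algorithm TRAVEL, their Theorems 5.1 and 6.1 give the worst-case bound
$$\widetilde O\big(\gamma^2R^2\,SA\,H^2H'^2/\epsilon^2\big).\tag{1}$$
The factor $H'^2$ is the cost of estimating every reward to accuracy $\epsilon/H'$. Later work found the optimal rate for estimating the rewards themselves (Metelli et al., 2023; Poiani et al., 2024), but converting that rate to Q-functions incurs the same factor. We address two questions, the first of which was left open by Ramponi et al.

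(Q1) *Is (1) tight, and is this problem harder than forward RL?*

(Q2) *Which features of a source–target pair can an active learner exploit?*

**Contributions.** We show that the estimation error is dominated by a small shaping term of the source plus a much smaller remainder (Section 3). We then prove a simulation lemma in which the shaping term is not amplified by the target horizon (Section 4). As a result, $H'^2$ in (1) can be replaced by $h$, and a lower bound shows that the new rate is optimal up to an absolute constant (Section 5). The gain is always at least a factor $H'$. For $\gamma=\gamma'$, the rate drops from $H^4$ to $H^3$. Finally, we give an active algorithm whose complexity is governed by a convex program coupling the two environments (Section 6). Proofs are in Appendix A and related works are in Appendix B.

## 2. Preliminaries

**Markov Decision Processes.** The source $\mathcal M=(\mathcal S,\mathcal A,P,\gamma)$ and the target $\mathcal M'=(\mathcal S,\mathcal A,P',\gamma')$ are MDPs without reward. They share $S$ states and $A$ actions, and $\gamma\in(0,1)$, $\gamma'\in[0,1)$. The expert's policy $\pi^E$ is deterministic. We call the pairs $(s,\pi^E(s))$ *expert pairs*.

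**Operators.** For $f\in\mathbb R^{\mathcal S}$, let
$$(Ef)(s,a)=f(s),\qquad (Pf)(s,a)=\sum_{s'}P(s'|s,a)f(s'),\qquad \operatorname{Var}_P(f)=P(f^2)-(Pf)^2.$$
For a reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$, let $(\pi^Er)(s)=r(s,\pi^E(s))$. Products, absolute values and inequalities of functions are element-wise.

**Value Functions and Distance.** Let $Q^*_{\mathcal M'\cup r}$ and $V^*_{\mathcal M'\cup r}$ be the optimal value functions of the target under $r$. Rewards are compared by
$$d(r,\widetilde r)=\|Q^*_{\mathcal M'\cup r}-Q^*_{\mathcal M'\cup\widetilde r}\|_\infty .$$
Since $r=Q^*_{\mathcal M'\cup r}-\gamma'P'V^*_{\mathcal M'\cup r}$, we have
$$\|r-\widetilde r\|_\infty\le 2\,d(r,\widetilde r).\tag{2}$$

## 3. Recovering Feasible Rewards

Let $\mathcal R_P\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ be the set of rewards under which $\pi^E$ is optimal when the source has transition model $P$. As in Ramponi et al. (2021), this is a closed cone. We use their description of it.

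**Lemma 3.1** (Feasible Reward Set; Ramponi et al., 2021, Lemma 3.2). *A reward $r$ belongs to $\mathcal R_P$ if and only if, for some $V\in\mathbb R^{\mathcal S}$, we have $r\le(E-\gamma P)V$ with equality on the expert pairs.*

The function $V$ is necessarily $V_{P,r}:=(I-\gamma\pi^EP)^{-1}\pi^Er$, so $\|V\|_\infty\le H\|r\|_\infty$.

**Error Propagation in the Feasible Reward Set.** Let $\widetilde P$ be a second source model. For $r\in\mathcal R_P$, define
$$\Delta=\gamma(\widetilde P-P)V_{P,r}.\tag{3}$$
Then $r-\Delta\in\mathcal R_{\widetilde P}$, and this is the reward used to prove (1). However, $r-\Delta+(E-\gamma\widetilde P)w$ is also in $\mathcal R_{\widetilde P}$ for every $w\in\mathbb R^{\mathcal S}$, since shaping preserves optimality (Ng et al., 1999). To use this freedom, we first bound $\Delta$ by a shaping term.

**Theorem 3.1** (Error Propagation). *Let $r\in\mathcal R_P$ with $\|r\|_\infty\le R$. Suppose that*
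$$|\Delta|\le\lambda\operatorname{Var}_{\widetilde P}(V_{P,r})+b$$
*for some $0<\lambda\le1/(8RH)$ and $b\in\mathbb R^{\mathcal S\times\mathcal A}$. Then there is $W_0\in\mathbb R^{\mathcal S}$ with*
$$0\le W_0\le18\lambda R^2H^2,\qquad |\Delta|\le(E-\gamma\widetilde P)W_0+2b.$$

This is a one-step form of the total-variance argument of Azar et al. (2013), and it holds at all state-action pairs.

## 4. Transferring Rewards

### 4.1. On the Transferable Reward Assumption

Assumption 4.1 of Ramponi et al. (2021) requires every reward feasible in the source to be feasible for a fixed expert in the target. Their analysis of uniform sampling does not use it. We do not impose it, because it leaves no transition to be estimated.

**Proposition 4.1.** *Under that assumption, the target expert is $\pi^E$ and the source and target feasible sets coincide. Hence, when $\mathcal M'$ is known, $S$ expert queries determine $\mathcal R_P$ exactly.*

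### 4.2. Error Propagation on the Value Function

A set $\mathcal Z\subseteq\mathcal S\times\mathcal A$ *covers* $r$ if it contains the expert pairs and, at each state, some action that is optimal in $\mathcal M'\cup r$. Until Section 6 we only need $\mathcal Z=\mathcal S\times\mathcal A$.

**Lemma 4.1** (Two-Environment Simulation Lemma). *Let $r\in\mathcal R_P$, let $\Delta$ be as in (3), and let $\mathcal Z$ cover $r$. Suppose that $W,W'\in\mathbb R^{\mathcal S}_{\ge0}$ and $\eta\ge0$ satisfy*
$$|\Delta|\le(E-\gamma\widetilde P)W+(E-\gamma'P')W'+\eta\mathbf 1_{\mathcal Z^c}.\tag{4}$$
*Then some $\widetilde r\in\mathcal R_{\widetilde P}$ satisfies $d(r,\widetilde r)\le\|2W+W'\|_\infty+\eta$.*

Taking $W=0$ and $W'\equiv H'\|\Delta\|_\infty$ recovers the bound behind (1). The new option is to charge any part of the error to the source. When $W'=0$, the reward constructed in the proof has exactly the same optimal V-function in the target as $r$.

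## 5. Learning Transferable Rewards with a Generative Model

The learner knows $\gamma$ and $\mathcal M'$. A query $(s,a)$ returns $\pi^E(s)$ and an independent draw from $P(\cdot|s,a)$.

To specify which rewards must be approximated, fix a nonempty family $\mathcal F\subseteq\mathbb R^{\mathcal S}$ before sampling. It may depend on the true problem, and the learner knows only a bound on its size. Define
$$\mathcal R_P[\mathcal F]=\{r\in\mathcal R_P:\ \|r\|_\infty\le R,\text{ and }V_{P,r}\in\mathcal F\text{ or }\pi^Er\in\mathcal F\}.$$

**Definition 5.1.** *A learner is $(\epsilon,\delta,n)$-correct on $\mathcal F$ if, with probability at least $1-\delta$, it makes at most $n$ queries and returns a set $\mathcal R_{\widehat P}$ such that*
$$\sup_{\overline r\in\mathcal R_P[\mathcal F]}\ \inf_{\widehat r\in\mathcal R_{\widehat P}}d(\overline r,\widehat r)\le\epsilon,\qquad
\sup_{\check r\in\mathcal R_{\widehat P}[\mathcal F]}\ \inf_{r\in\mathcal R_P}d(\check r,r)\le\epsilon.\tag{5}$$

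Two cases are of particular interest.

- **Fixed target rewards, $|\mathcal F|=2$.** This implies Definition 5.1 of Ramponi et al. for any pair $(\overline r,\check r)$ whose value functions do not depend on the samples. That is the case covered by their proof, which applies Hoeffding's inequality to these two functions.
- **All target rewards, $\mathcal F=\mathbb R^{\mathcal S}$.** Here (5) covers every reward bounded by $R$, including one chosen from the data by an IRL algorithm. It also makes sense for an arbitrary output set in place of $\mathcal R_{\widehat P}$.

The two cases must be separated, because (1) fails for arbitrary data-dependent $\check r$ (Remark A.1). Both are described by
$$L=\min\{S,\log|\mathcal F|\}+\log\frac{24SA}\delta,\qquad N_*=\frac{3360\,\gamma^2R^2H^2L}{\epsilon^2}.$$

### 5.1. Uniform Sampling Strategy

> **Algorithm 1 (Uniform Sampling).** Query every pair $\lceil hN_*\rceil$ times. Return $\mathcal R_{\widehat P}$, where $\widehat P$ is the empirical transition model.

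Every state is queried, so $\pi^E$ is recovered exactly. The estimator is that of Ramponi et al., with a smaller budget.

**Theorem 5.1** (Sample Complexity of Uniform Sampling). *Let $0<\epsilon\le\gamma RH$ and $\delta\in(0,1)$. For every source, target and family $\mathcal F$, Algorithm 1 is $(\epsilon,\delta,n)$-correct on $\mathcal F$ with*
$$n=SA\lceil hN_*\rceil=O\!\left(\frac{\gamma^2R^2\,SA\,L}{(1-\gamma)^2\,(1-\min\{\gamma,\gamma'\})\,\epsilon^2}\right).$$

In particular, the sample complexity stays bounded as $\gamma'\to1$.

### 5.2. Lower Bound

**Theorem 5.2** (Lower Bound). *There is an absolute constant $c>0$ with the following property. Let $S\ge4$, $A\ge2$, $0<\epsilon\le\gamma R/1000$ and $0<\delta\le1/108$. Let every state of the target be absorbing. Consider an adaptive, possibly randomized learner satisfying one of these conditions for every source.*

*(a) It returns an arbitrary set of rewards and is $(\epsilon,\delta,n)$-correct on $\mathbb R^{\mathcal S}$. In this case, put $F=\infty$.*

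*(b) It returns $\mathcal R_{\widehat P}$ for a transition model $\widehat P$ that vanishes wherever $P$ does, and it is $(\epsilon,\delta,n)$-correct on every family of size at most $F$, for an integer $F\ge1$.*

*Then*
$$n\ge c\,\frac{\gamma^2R^2\,SA\,H^2h}{\epsilon^2}\left(\min\{S,\log F\}+\log\frac{SA}\delta\right).$$

Case (b) includes the empirical model under any sampling strategy that visits every pair.

The two theorems answer (Q1). For fixed target rewards and $\gamma'\ge\gamma\ge1/2$, the rate is $R^2SAH^3\log(SA/\delta)/\epsilon^2$. This is also the rate for estimating one optimal Q-function of the source in forward RL (Azar et al., 2013). A shorter target horizon makes IRL easier. Requiring accuracy for all rewards at once adds $S$ to the logarithm.

## 6. Active Learning of Transferable Rewards

Theorem 5.1 charges the remainder $b$ of Theorem 3.1 to whichever environment has the shorter horizon. Lemma 4.1 allows this choice to vary from state to state. It also requires less accuracy outside $\mathcal Z$.

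Fix a set $\mathcal Z$ containing the expert pairs; we leave the $S$ queries that identify them out of the count. The default is $\mathcal Z=\mathcal S\times\mathcal A$. A smaller set expresses prior knowledge of which actions can be optimal in the target.

**Definition 6.1.** *A weight $\kappa:\mathcal S\times\mathcal A\to(0,1]$ is admissible for $P$ if there are $u,u'\in\mathbb R^{\mathcal S}_{\ge0}$ with $u+u'\le1$ and*
$$\kappa\le(E-\gamma P)u+(E-\gamma'P')u'\quad\text{on }\mathcal Z.$$
*The transfer complexity is*
$$\Gamma(P)=\min\Big\{\sum_{s,a}\frac1{\kappa(s,a)}:\ \kappa\text{ is admissible for }P\Big\}.\tag{6}$$

This is a convex program with linear constraints. One of the constant pairs $(u,u')=(1,0)$ and $(0,1)$ makes the right-hand side of the constraint equal to $1/h$. So the weight $\kappa_0$, equal to $1/h$ on $\mathcal Z$ and to $1$ elsewhere, is admissible for every model, and
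$$SA\le\Gamma(P)\le SA+(h-1)|\mathcal Z|\le hSA.$$

The lower end is attained for arbitrarily long horizons. Suppose that $\mathcal S=X\sqcup Y$, that the source always moves into $X$, and that the target always moves into $Y$. Then $(u,u')=(\mathbf 1_Y,\mathbf 1_X)$ gives $\Gamma(P)=SA$.

> **Algorithm 2 (Active Sampling).** Let $N_0=\lceil16\gamma^2h^2(S+\log(4SA/\delta))\rceil$.
> 1. Query every pair $N_0$ times and form the empirical model $\widehat P_0$.
> 2. Solve (6) for $\widehat P_0$, obtaining $\widehat\kappa$. Set $\kappa=\widehat\kappa/2+1/(4h)$.
> 3. Query every pair $N_0+\lceil N_*/\kappa(s,a)\rceil$ more times. Return $\mathcal R_{\widehat P}$, where $\widehat P$ is the empirical model of these new samples.

**Theorem 6.1** (Sample Complexity of Active Sampling). *Let $0<\epsilon\le\gamma RH$ and $\delta\in(0,1)$, and restrict the suprema in (5) to rewards covered by $\mathcal Z$.*

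*(i) Querying each pair $\lceil N_*/\kappa_0(s,a)\rceil$ times and using the empirical model is $(\epsilon,\delta,n)$-correct on $\mathcal F$ with $n=2N_*(SA+h|\mathcal Z|)$.*

*(ii) Algorithm 2 is $(\epsilon,\delta,n)$-correct on $\mathcal F$ with $n=8N_*\Gamma(P)+2SAN_0$.*

The term $2SAN_0$ does not depend on $\epsilon$. For $\mathcal F=\mathbb R^{\mathcal S}$ and $\epsilon\le R$ we have $N_0\le N_*$, so the total in (ii) is $O(\gamma^2R^2H^2L\,\Gamma(P)/\epsilon^2)$.

**Comparison with TRAVEL.** Theorem 6.1 of Ramponi et al. bounds the count at each pair by the minimum of a worst-case term and a term that decreases with the suboptimality gap. Part (i) improves the first term by the factor $H'^2/h$.

The second term can hold only down to order $\gamma^2R^2H^2/\epsilon^2$. Indeed, in their program (2), take $\mu_0$ concentrated at $(s,a)$ and $\pi$ optimal for the current reward. This shows that their accuracy $\epsilon_K$ is at least the confidence width at $(s,a)$. Hence TRAVEL's counts satisfy
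$$\max\{1,N_K(s,a)\}\ge2\gamma^2R^2H^2/\epsilon_K^2$$
at every pair. For fixed target rewards, part (i) reaches this level up to logarithms at every pair outside $\mathcal Z$, however small its gap. It does require $\mathcal Z$ as an input. The gain in part (ii) needs no such knowledge.

## 7. Conclusions

The minimax cost of learning transferable rewards scales as $H^2\min\{H,H'\}$, and uniform sampling attains it. On favorable source–target pairs, active sampling lowers the leading term to $H^2$.

These results concern the Q-function criterion and the feasible cones of Ramponi et al. By (2), an approximating reward has norm at most $R+2\epsilon$. We make no claim for the variant in which it must have norm at most $R$, or for the criterion that measures the loss of a greedy policy. Whether $\Gamma(P)$ is optimal on each instance remains open.

## References

- Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
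- Agrawal, R. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020.
- Audibert, J.-Y., Munos, R., and Szepesvári, C. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Cao, H., Cohen, S., and Szpruch, Ł. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
- Hao, G.-Y., van der Laan, L., Bibaut, A., and Kallus, N. Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834, 2026.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
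- Lazzati, F., Mutti, M., and Metelli, A. M. How does inverse RL scale to large state spaces? A provably efficient approach. *NeurIPS*, 2024.
- Lindner, D., Krause, A., and Ramponi, G. Active exploration for inverse reinforcement learning. *NeurIPS*, 2022.
- Metelli, A. M., Ramponi, G., Concetti, A., and Restelli, M. Provably efficient learning of transferable rewards. *ICML*, 2021.
- Metelli, A. M., Lazzati, F., and Restelli, M. Towards theoretical understanding of inverse reinforcement learning. *ICML*, 2023.
- Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.
- Ng, A. Y. and Russell, S. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- Poiani, R., Curti, G., Metelli, A. M., and Restelli, M. Inverse reinforcement learning with sub-optimal experts. arXiv:2401.03857, 2024.
- Ramponi, G., Metelli, A. M., and Restelli, M. Efficient inverse reinforcement learning of transferable rewards. *ICML Workshop on Reinforcement Learning Theory*, 2021.
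- Schlaginhaufen, A. and Kamgarpour, M. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. arXiv:2406.01793, 2024.
- Villin, V., Freihaut, T., Schlaginhaufen, A., Dimitrakakis, C., Kamgarpour, M., and Ramponi, G. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
- Zanette, A., Kochenderfer, M. J., and Brunskill, E. Almost horizon-free structure-aware best policy identification with a generative model. *NeurIPS*, 2019.
- Zhao, L., Wang, M., and Bai, Y. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. *ICML*, 2024.

## A. Proofs and Derivations

By rescaling the rewards, we take $R=1$ throughout.

### A.1. Proofs of Section 3

**Proof of Theorem 3.1.** Let $V=V_{P,r}$ and $U=H-V$, so that $0\le U\le2H$. Lemma 3.1 gives
$$EV\ge r+\gamma PV\ge-1-|\Delta|+\gamma\widetilde PV.$$
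Since $(1-\gamma)H=1$, this says $EU-\gamma\widetilde PU\le2+|\Delta|$. Multiplying by $EU+\gamma\widetilde PU\in[0,4H]$ yields
$$E(U^2)-\gamma^2(\widetilde PU)^2\le8H+4H|\Delta|.$$

Let $v=\operatorname{Var}_{\widetilde P}(V)=\operatorname{Var}_{\widetilde P}(U)$. Since $v\le H^2$, we have $(1-\gamma)v\le H$. Therefore
$$\begin{aligned}
v&\le H+\gamma\widetilde P(U^2)-\gamma^2(\widetilde PU)^2\\
&\le9H+\gamma\widetilde P(U^2)-E(U^2)+4H|\Delta|\\
&=(E-\gamma\widetilde P)\Phi+4H|\Delta|,
\end{aligned}$$
where $\Phi=9H^2-U^2\in[0,9H^2]$. Substituting into the hypothesis and using $4H\lambda\le1/2$ gives
$$|\Delta|\le\lambda(E-\gamma\widetilde P)\Phi+\tfrac12|\Delta|+b.$$
Take $W_0=2\lambda\Phi$. ∎

### A.2. Proofs of Section 4

**Proof of Proposition 4.1.** The reward equal to $0$ on the expert pairs and $-1$ elsewhere lies in $\mathcal R_P$. Its only optimal policy in $\mathcal M'$ is $\pi^E$, so the target expert is $\pi^E$.

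If $r$ is in the image of $E-\gamma P$, then $r$ and $-r$ are feasible in the source, hence in the target. Their target value functions under $\pi^E$ are opposite. Lemma 3.1, applied in the target to both, puts $r$ in the image of $E-\gamma'P'$. Both maps are injective, so their images have dimension $S$ and coincide. By Lemma 3.1, the feasible sets coincide. ∎

**Proof of Lemma 4.1.** Let $V=V_{P,r}$ and $V'=V^*_{\mathcal M'\cup r}$. The target gaps are $g=(E-\gamma'P')V'-r\ge0$. At each state, $g$ vanishes at some pair of $\mathcal Z$.

*Choice of the shaping.* For $t\in[-1,1]^{\mathcal S}$, define
$$D_t=-\Delta+(E-\gamma\widetilde P)(tW)+(E-\gamma'P')(tW'),\qquad G_s(t)=\max_{a:(s,a)\in\mathcal Z}(D_t-g)(s,a).$$
Suppose $t(s)=1$. Since $tW\le W$ and $tW'\le W'$, inequality (4) gives $D_t(s,a)\ge0$ for $(s,a)\in\mathcal Z$. Choosing an action with zero gap shows $G_s(t)\ge0$. If instead $t(s)=-1$, then $D_t(s,a)\le0$ for $(s,a)\in\mathcal Z$, so $G_s(t)\le0$.

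By Brouwer's theorem, the map $t\mapsto\operatorname{clip}_{[-1,1]}(t-G(t))$ has a fixed point $t$. If $|t(s)|<1$, then $G_s(t)=0$. If $t(s)=\pm1$, the fixed-point equation gives $\pm G_s(t)\le0$, and the signs above again force $G_s(t)=0$. Thus $G(t)=0$. Put $w=tW$, $w'=tW'$, $D=D_t$, and
$$\widetilde r=r-\Delta+(E-\gamma\widetilde P)w-(D-g)_+.$$

*Feasibility.* The last term vanishes on $\mathcal Z$, hence on the expert pairs. So $\widetilde r\le(E-\gamma\widetilde P)(V+w)$ with equality on the expert pairs. By Lemma 3.1, $\widetilde r\in\mathcal R_{\widetilde P}$.

*Target values.* We have
$$\widetilde r-(E-\gamma'P')(V'-w')=\min\{D-g,0\}.$$
At every state, the right-hand side has maximum zero over the actions, because $G(t)=0$. Hence $V'-w'$ solves the Bellman optimality equation of $\mathcal M'\cup\widetilde r$, and
$$Q^*_{\mathcal M'\cup\widetilde r}-Q^*_{\mathcal M'\cup r}=\min\{D,g\}-Ew'.$$
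Since $g\ge0$, the value $\min\{D,g\}$ lies between $0$ and $D$. It therefore suffices to bound $|Ew'|$ and $|D-Ew'|$. The first is at most $EW'$. For the second, (4) gives
$$|D-Ew'|\le|\Delta|+EW+\gamma\widetilde PW+\gamma'P'W'\le E(2W+W')+\eta.\qquad∎$$

### A.3. Proofs of Section 5: Upper Bound

Let $\widehat p$ be the empirical distribution of $N$ independent draws from a distribution $p$ on $\mathcal S$. We use three known inequalities, for $\ell>0$ and a fixed $f\in\mathbb R^{\mathcal S}$.

**(C1)** By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|(\widehat p-p)f|\le\sqrt{2\operatorname{Var}_p(f)\ell/N}+2\|f\|_\infty\ell/N.$$

**(C2)** By Audibert et al. (2009, Theorem 1), with probability at least $1-3e^{-\ell}$,
$$|(\widehat p-p)f|\le\sqrt{2\operatorname{Var}_{\widehat p}(f)\ell/N}+6\|f\|_\infty\ell/N.$$

**(C3)** By Agrawal (2020, Theorem I.3), $\mathbb E\,e^{t\,\mathrm{KL}(\widehat p\|p)}\le(1-t/N)^{-(S-1)}$ for $0\le t<N$. Taking $t=N/2$ shows that $\mathrm{KL}(\widehat p\|p)\le2\ell/N$ with probability at least $1-2^{S-1}e^{-\ell}$.

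**Lemma A.1** (Good Event). *Fix counts $N=N(s,a)\ge1$ and let $\widehat P$ be the empirical model. With probability at least $1-\delta/2$, the following holds for both orderings $(P_1,P_2)$ of $(P,\widehat P)$. For every $r\in\mathcal R_{P_1}[\mathcal F]$, the function $V=V_{P_1,r}$ satisfies*
$$|(\widehat P-P)V|\le3\sqrt{\operatorname{Var}_{P_2}(V)L/N}+6HL/N.\tag{7}$$

*Proof.* All the functions $V$ in question have norm at most $H$.

*Case $S\le\log|\mathcal F|$.* Let $p_1,p_2$ be corresponding rows of $P_1,P_2$, and let $J=\sum(\sqrt{p_1}-\sqrt{p_2})^2$. This squared Hellinger distance is at most the KL divergence in either direction. By (C3), with probability at least $1-\delta/2$, every row has $J\le2L/N$.

Apply the identity
$$p_1-p_2=2\sqrt{p_2}(\sqrt{p_1}-\sqrt{p_2})+(\sqrt{p_1}-\sqrt{p_2})^2$$
to $V-p_2V$. The Cauchy–Schwarz inequality gives
$$|(p_1-p_2)V|\le2\sqrt{J\operatorname{Var}_{p_2}(V)}+2HJ,$$
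which implies (7) for all $V$ at once.

*Case $\log|\mathcal F|<S$.* Fix $(s,a)$ and $f\in\mathcal F$, and take $\ell=L$.

For $P_1=P$, the candidates for $V$ are $f$ and $(I-\gamma\pi^EP)^{-1}f$. Both are deterministic, so (C2) handles them with total failure probability $6e^{-L}$. For $P_1=\widehat P$, (C1) handles the candidate $f$ with failure probability $2e^{-L}$.

The remaining candidate $(I-\gamma\pi^E\widehat P)^{-1}f$ is random. It belongs to the linear space
$$\mathcal L=\{\phi:\ \text{for some }\xi\in\mathbb R,\ (\phi-\gamma\pi^E\widehat P\phi)(z)=\xi f(z)\text{ for all }z\ne s\}.$$
The invertible matrix $I-\gamma\pi^E\widehat P$ maps $\mathcal L$ into the span of $f$ and $\mathbf 1_{\{s\}}$, so $\dim\mathcal L\le2$. Moreover, $\mathcal L$ is determined by the samples at states other than $s$. Condition on those samples, and give $\mathcal L$ the norm
$$\|\phi\|_*=\sqrt{2\operatorname{Var}_P(\phi)(s,a)L/N}+2\|\phi\|_\infty L/N.$$
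By Auerbach's lemma, $\mathcal L$ has a basis of unit vectors whose coordinate functionals have norm one. Apply (C1) to these vectors. Outside an event of probability $4e^{-L}$, every $\phi\in\mathcal L$ satisfies $|(\widehat P-P)\phi|(s,a)\le2\|\phi\|_*$, which implies (7).

The total failure probability is at most $12SA|\mathcal F|e^{-L}=\delta/2$. ∎

The next lemma uses Definition 6.1, so that it serves both sampling strategies.

**Lemma A.2** (Correctness). *Let $\epsilon\le\gamma H$. Suppose that $\kappa$ is admissible for both $P$ and $\widehat P$, and that $N\ge N_*/\kappa$ at every pair. On the event of Lemma A.1, condition (5) holds for all rewards covered by $\mathcal Z$.*

*Proof.* Take either ordering $(P_1,P_2)$ and a reward $r\in\mathcal R_{P_1}[\mathcal F]$ covered by $\mathcal Z$. Put
$$\Delta=\gamma(P_2-P_1)V_{P_1,r},\qquad v=\operatorname{Var}_{P_2}(V_{P_1,r}),\qquad\lambda=\frac{\epsilon}{72H^2}\le\frac1{8H}.$$
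By (7), the AM–GM inequality and $\epsilon\le\gamma H$,
$$|\Delta|\le\lambda v+\frac{9\gamma^2L}{4\lambda N}+\frac{6\gamma HL}N\le\lambda v+\frac{168\gamma^2H^2L}{\epsilon N}\le\lambda v+\frac{\epsilon\kappa}{20}.$$
Theorem 3.1 gives $W_0$ with $0\le W_0\le\epsilon/4$ and $|\Delta|\le(E-\gamma P_2)W_0+\epsilon\kappa/10$.

Let $(u,u')$ certify that $\kappa$ is admissible for $P_2$. Since $\kappa\le1$ and $0\le u,u'\le1$, at every pair we have
$$\kappa\le(E-\gamma P_2)u+(E-\gamma'P')u'+3\cdot\mathbf 1_{\mathcal Z^c}.$$
Apply Lemma 4.1 with $W=W_0+\epsilon u/10$, $W'=\epsilon u'/10$ and $\eta=3\epsilon/10$. It gives $\widetilde r\in\mathcal R_{P_2}$ with
$$d(r,\widetilde r)\le\frac\epsilon2+\frac\epsilon5+\frac{3\epsilon}{10}=\epsilon.\qquad∎$$

**Proof of Theorem 5.1.** Apply Lemmas A.1 and A.2 with $\mathcal Z=\mathcal S\times\mathcal A$ and $\kappa\equiv1/h$, which is admissible for every model. Since $N_*\ge1$, rounding costs at most a factor of two. ∎

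**Remark A.1** (Data-Dependent Target Rewards). Let $\gamma=1/2$, $\gamma'=0$, and let every row of $P$ be uniform. Then $d$ is the sup-norm distance, and $\mathcal R_P=\{r:r\le E\pi^Er\}$.

Draw $N$ samples per pair and fix a non-expert pair $(s,a)$. With probability at least $1-N^2/S$, the empirical rows at $(s,a)$ and $(s,\pi^E(s))$ have disjoint supports. Let $V$ be the indicator of the latter support. The reward $\check r=(E-\gamma\widehat P)V\in\mathcal R_{\widehat P}$ has norm at most $1$, and $\check r(s,a)-\check r(s,\pi^E(s))=1/2$. Its distance from $\mathcal R_P$ is thus at least $1/4$. So a number of samples per pair that is polylogarithmic in $S$ cannot handle every data-dependent $\check r$.

### A.4. Proofs of Section 5: Lower Bound

We construct a family of sources, show that a correct output identifies the source, and bound the cost of identification.

**Construction.** Let $m$ be the largest even integer with $m\le S/2$ and $3^{m-2}\le F$. Then $m\ge2$ and $m\ge\frac14\min\{S,\log F\}$.

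Split $\mathcal S=X\sqcup Y$ with $|Y|=m$. The expert always plays $a^E$. Let $\mathcal I=X\times(\mathcal A\setminus\{a^E\})$ and $K=|\mathcal I|\ge SA/4\ge2$.

Choose a set $\mathcal C\subseteq\{\pm1\}^Y$ of vectors with zero sum and pairwise Hamming distance at least $m/4$, with $|\mathcal C|\ge e^{m/16}$. To obtain it, take a maximal $m/8$-separated subset of $\{\pm1\}^{m/2}$, which has this size by Hoeffding's inequality, and map $z\mapsto(z,-z)$. Set
$$q=\frac1{2h},\qquad\alpha=\frac{400\epsilon}{\gamma H},\qquad\beta=1-\gamma(1-q),\qquad\sigma=\gamma qH\alpha=\frac{200\epsilon}h.$$
These satisfy $\alpha\le1/2$, $\beta\le3/(2h)$ and $1-\beta\ge\gamma/2\ge\sigma$.

For $\theta\in\mathcal C^{\mathcal I}$, define $P_\theta$ as follows.

- The states of $Y$ are absorbing.
- From $x\in X$, action $a^E$ leads to a uniform state of $Y$.
- From $i=(x,a)\in\mathcal I$, the next state is $x$ with probability $1-q$, and is $y\in Y$ with probability $q(1+\alpha\theta_i(y))/m$.

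Let $\rho=\pi^Er$. The expert's values are $H\rho(y)$ on $Y$ and $\rho(x)+\frac{\gamma H}m\sum_y\rho(y)$ on $X$. Using $\gamma H(\beta-q)=1-\beta$, Lemma 3.1 shows that $r\in\mathcal R_{P_\theta}$ if and only if
$$r(y,b)\le\rho(y)\quad(y\in Y,\ b\in\mathcal A),\qquad r(i)\le T^\theta_i(\rho)\quad(i\in\mathcal I),\tag{8}$$
where, for $i=(x,a)$,
$$T^\theta_i(\rho)=\beta\rho(x)+\frac1m\sum_{y\in Y}\big(1-\beta-\sigma\theta_i(y)\big)\rho(y).$$
The coefficients of $T_i^\theta$ are nonnegative and sum to one.

Call $\rho$ a *probe* if it equals $-1/2$ on $X$ and takes values in $\{0,1/2\}$ on $Y$. Every probe satisfies
$$-\tfrac12+250\epsilon\le-\tfrac\beta2\le T_i^\theta(\rho)\le\tfrac12.\tag{9}$$
Let $r_{\rho,i,\tau}$ be the reward equal to $\tau$ at $i$ and to $\rho(s)$ at every other pair $(s,b)$. By (8) and (9), it is feasible for $P_\theta$ when $\tau=T_i^\theta(\rho)$.

**Lemma A.3** (Rigidity). *Let $\rho$ be a probe and $\tau>-1/2+6\epsilon$. Let $r'$ satisfy the constraints of (8) on $Y$, with $\rho'=\pi^Er'$. If $d(r_{\rho,i,\tau},r')\le e\le3\epsilon$, then for every $\theta$,*
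$$\big|\,[r'(i)-T_i^\theta(\rho')]-[\tau-T_i^\theta(\rho)]\,\big|\le5e/h.$$

*Proof.* In the absorbing target, $Q^*_{\mathcal M'\cup r}(s,b)=r(s,b)+\gamma'H'\max_{b'}r(s,b')$. At a maximizing action, this equals $H'r(s,b)$.

Write $i=(x,a)$. Action $a$ maximizes $r_{\rho,i,\tau}(x,\cdot)$ with margin greater than $2e$, so it also maximizes $r'(x,\cdot)$. Hence $|r'(i)-\tau|\le e/H'$. On $Y$, action $a^E$ maximizes both rewards, so $|\rho'(y)-\rho(y)|\le e/H'$. Finally, $|\rho'(x)-\rho(x)|\le2e$ by (2). The total change is at most $2e/H'+2\beta e\le5e/h$. ∎

In case (a), call an output *accurate for $\theta$* if it satisfies (5) for $P_\theta$ with $\mathcal F=\mathbb R^{\mathcal S}$. In case (b), use instead the family $\mathcal F_0$ of vectors in $\{0,\pm1/2\}^{\mathcal S}$ that are constant on $X$. Since $|\mathcal F_0|=3^{m+1}\le27F$, this is a union of at most $27$ families of size at most $F$. In both cases, the output is accurate for the true $\theta$ with probability at least $1-\delta'$, where $\delta'=27\delta\le1/4$.

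**Lemma A.4** (Separation). *An output is accurate for at most one $\theta$.*

*Proof.* Suppose it is accurate for $\theta$ and $\theta'$, with $\theta_i\ne\theta_i'$.

*Case (a).* Let $\rho$ be the probe equal to $1/2$ exactly where $\theta'_i(y)>\theta_i(y)$. Both codewords have zero sum, so there are at least $m/8$ such states. With $\tau=T_i^\theta(\rho)$, we get
$$\tau-T_i^{\theta'}(\rho)\ge\sigma/8=25\epsilon/h.$$
The output contains a reward within distance $3\epsilon/2$ of $r_{\rho,i,\tau}$. By (2), its norm is at most $1/2+3\epsilon\le1$. So it is within $3\epsilon/2$ of some $r'\in\mathcal R_{P_{\theta'}}$. Lemma A.3 with $e=3\epsilon$, together with (8), gives $\tau-T_i^{\theta'}(\rho)\le15\epsilon/h$, a contradiction.

*Case (b).* By the support condition, $\mathcal R_{\widehat P}$ has the form (8) with linear functionals
$$\widehat T_j(\rho)=\big[(E-\gamma\widehat P)(I-\gamma\pi^E\widehat P)^{-1}\rho\big](j),\qquad j\in\mathcal I.$$
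For $j=(x,a)$, the coefficients of $\widehat T_j$ are supported on $\{x\}\cup Y$ and sum to one. Let $D_j=\widehat T_j-T_j^\theta$, and let $\|D_j\|_1$ be the $\ell_1$-norm of its coefficients. The infima in (5) are attained, by (2) and closedness of the feasible sets.

We first obtain a crude bound. Choose $\rho\in\mathcal F_0$ with $D_j(\rho)=-\|D_j\|_1/2$. The reward with $\pi^Er=\rho$ that makes all of (8) tight lies in $\mathcal R_{P_\theta}[\mathcal F_0]$. By (5) and (2), some element of $\mathcal R_{\widehat P}$ is within $2\epsilon$ of it in sup-norm. Hence
$$T_j^\theta(\rho)-2\epsilon\le\widehat T_j(\rho)+2\epsilon(1+\|D_j\|_1).$$
This gives $\|D_j\|_1\le8\epsilon/(1-4\epsilon)\le10\epsilon$ for every $j$.

Now let $\rho$ be a probe. The crude bound and (9) give $-1/2+245\epsilon\le\widehat T_j(\rho)\le1$ for all $j$. So $r_{\rho,i,\tau}$ with $\tau=\widehat T_i(\rho)$ lies in $\mathcal R_{\widehat P}[\mathcal F_0]$. The second condition of (5) and Lemma A.3 give
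$$D_i(\rho)\le5\epsilon/h.$$
Next take $\tau=T_i^\theta(\rho)$. The first condition of (5) provides $r'\in\mathcal R_{\widehat P}$ within distance $\epsilon$ of $r_{\rho,i,\tau}$. Lemma A.3 and (2) give
$$-5\epsilon/h\le r'(i)-T_i^\theta(\rho')\le D_i(\rho')\le D_i(\rho)+2\epsilon\|D_i\|_1.$$

Let $\rho^+$ and $\rho^-$ be the probes equal to $1/2$ exactly where the coefficients of $D_i$ on $Y$ are positive and negative, respectively. The coefficients of $D_i$ sum to zero, and at most one nonzero coefficient lies outside $Y$. So those on $Y$ carry at least half of the norm, and
$$\tfrac14\|D_i\|_1\le D_i(\rho^+)-D_i(\rho^-)\le10\epsilon/h+2\epsilon\|D_i\|_1.$$
Thus $\|D_i\|_1\le41\epsilon/h$. The same holds for $\theta'$, so $\|T_i^\theta-T_i^{\theta'}\|_1\le82\epsilon/h$. But the code distance gives $\|T_i^\theta-T_i^{\theta'}\|_1\ge\sigma/2=100\epsilon/h$, a contradiction. ∎

**Proof of Theorem 5.2.** Truncate or pad the run to exactly $n$ queries. By Lemma A.4, the output determines an estimate $\widehat\theta$ with $\mathbb P_\theta(\widehat\theta=\theta)\ge1-\delta'$ for every $\theta$.

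Bounding KL by $\chi^2$, corresponding rows of any two models in the family have divergence at most
$$\frac{4q\alpha^2}{1-\alpha}\le\iota:=\frac{640000\,\epsilon^2}{\gamma^2H^2h}.$$
The divergence between two runs is the sum of the row divergences, weighted by the expected counts under the first model (Lattimore & Szepesvári, 2020, Lemma 15.1). In particular, it is at most $n\iota$. Fano's inequality over $\mathcal C^{\mathcal I}$ gives
$$n\iota\ge\tfrac3{64}Km-\log2.\tag{10}$$

Now restrict every coordinate of $\theta$ to two fixed codewords, and let $\theta^i$ be $\theta$ with coordinate $i$ switched. Let $N(i)$ be the number of queries at $i$. Data processing for the event $\{\widehat\theta=\theta^i\}$ gives
$$\iota\,\mathbb E_{\theta^i}[N(i)]\ge\tfrac34\log\frac1{\mathbb P_\theta(\widehat\theta=\theta^i)}-\log2.$$
The $K$ probabilities on the right sum to at most $\delta'$. By convexity and $K/\delta'\ge8$,
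$$\iota\sum_i\mathbb E_{\theta^i}[N(i)]\ge K\left(\tfrac34\log\frac K{\delta'}-\log2\right)\ge\frac K3\log\frac K{\delta'}.$$
Average over $\theta$. Each map $\theta\mapsto\theta^i$ is a bijection, so the left-hand side averages to at most $n\iota$. Adding (10) and using $\frac K6\log(K/\delta')\ge\log2$, we obtain
$$2n\iota\ge\frac3{64}Km+\frac K6\log\frac K{\delta'}.$$
The theorem follows from $K\ge SA/4$, $m\ge\frac14\min\{S,\log F\}$ and $K/\delta'\ge\max\{8,SA/(108\delta)\}$. ∎

### A.5. Proofs of Section 6

Write $\operatorname{TV}(P_1,P_2)$ for the largest total-variation distance between corresponding rows.

**Lemma A.5** (Stability). *If $\gamma\operatorname{TV}(P_1,P_2)\le1/(2h)$ and $\kappa$ is admissible for $P_1$, then $\kappa/2+1/(4h)$ is admissible for $P_2$. In particular, $\Gamma(P_2)\le2\Gamma(P_1)$.*

*Proof.* Let $(u,u')$ certify $\kappa$ for $P_1$. Since $0\le u\le1$,
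$$(E-\gamma P_2)u+(E-\gamma'P')u'\ge\kappa-1/(2h)\quad\text{on }\mathcal Z.$$
Average $(u,u')$ with the constant pair whose value is $1/h$. The result certifies $\kappa/2+1/(4h)$, which lies in $(0,1]$. ∎

**Proof of Theorem 6.1.** Part (i) follows from Lemmas A.1 and A.2, since $\kappa_0$ is admissible for every model.

For part (ii), apply (C3) with $\ell=S+\log(4SA/\delta)$, followed by Pinsker's inequality. With probability at least $1-\delta/4$,
$$\gamma\operatorname{TV}(\widehat P_0,P)\le\gamma\sqrt{\ell/N_0}\le1/(4h).$$
Given the first phase, the counts of the second phase are fixed and at least $N_0$. So the same bound holds for $\widehat P$ with conditional probability at least $1-\delta/4$. The event of Lemma A.1 holds with conditional probability at least $1-\delta/2$.

Assume all three events. Then $\gamma\operatorname{TV}(\widehat P_0,P)$ and $\gamma\operatorname{TV}(\widehat P_0,\widehat P)$ are at most $1/(2h)$. By Lemma A.5, the algorithm's weight $\kappa$ is admissible for both $P$ and $\widehat P$, so Lemma A.2 gives correctness. Lemma A.5 also gives
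$$\sum_{s,a}\frac1{\kappa(s,a)}\le2\Gamma(\widehat P_0)\le4\Gamma(P).$$
Since $\lceil N_*/\kappa\rceil\le2N_*/\kappa$, the algorithm makes at most $2SAN_0+8N_*\Gamma(P)$ queries. ∎

## B. Related Works

The closest work is Ramponi et al. (2021), with its full version Metelli et al. (2021), whose setting and error criterion we adopt. Lindner et al. (2022) extend that analysis to finite-horizon exploration. Metelli et al. (2023) obtain near-matching bounds for the Hausdorff distance induced by the sup-norm on rewards, and Poiani et al. (2024) treat the discounted case. Both restrict the feasible sets to a box. Metelli et al. (2023) pass to optimal Q-functions by multiplying the error by the horizon, and leave lower bounds for that distance open.

Zhao et al. (2024) use Bernstein bonuses and study transfer under similarity assumptions on the two environments. Their metric compares rewards with the same source value function, which excludes the reshaping used here. Our family $\mathcal F$ follows their idea of restricting the guarantee to a class of parameters. Lazzati et al. (2024) obtain minimax rates for a different objective, the expert's suboptimality under a given reward.

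Shaping subspaces, which underlie Proposition 4.1, play a central role in Cao et al. (2021) and Schlaginhaufen & Kamgarpour (2024). Hao et al. (2026) couple the source and target Bellman equations to transfer one normalized reward from a regularized expert. Villin et al. (2026) actively learn a reward that transfers across a family of dynamics.

Several of our tools have precedents. Theorem 3.1 adapts the total-variance argument of Azar et al. (2013). The conditioning in Lemma A.1 is a variant of the leave-one-state-out method of Agarwal et al. (2020). Allocating samples by a convex program follows Zanette et al. (2019) and TRAVEL. The hard instances combine self-loops, as in Azar et al. (2013), with perturbed uniform transitions, as in Jin et al. (2020) and Metelli et al. (2023). To our knowledge, Lemma 4.1, the rate $H^2\min\{H,H'\}$ with its lower bound, and the complexity $\Gamma$ are new.
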